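# Limits of Confounder Selection for Heterogeneous Treatment Effects: Two Irrelevant Features Change the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse nonparametric regression, not knowing which of $d$ features matter adds only about $\log(d)/n$ to the risk. Alaa & van der Schaar (2018) found the same price for heterogeneous treatment effects. We show that when the effect is simpler than the untreated response, selection bias can make this price *polynomial in the sample size, even for fixed $d$*. We determine the minimax exponent under an unknown propensity score and an unknown feature density. The result covers every dimension when the untreated response has smoothness at most one, and a range of higher smoothness levels. For a constant effect and a Lipschitz response with four relevant features, the optimal squared error has exponent $2/3$ if those features are known. It has exponent $1/2$ if they are hidden among six. The lower bound uses the linear independence of homomorphism densities to make two adjustment sets explain the same data with different effects. Balancing and matching estimators attain the new exponent. The loss disappears if the feature density is known.

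## 1. Introduction

An analyst with observational data must decide which features to adjust for. Regression theory suggests that this decision is cheap. If the outcome depends on $k$ of $d$ features, searching over all subsets costs an additive term of order $k\log(d)/n$ (Yang & Tokdar, 2015). For fixed $d$, one learns at the same rate as an analyst who is told the answer.

This paper shows that the same reasoning fails for treatment effects, and finds the rate that replaces it.

### 1.1. Background and Summary of Contributions

An observational dataset records features $X_i$, a binary treatment $W_i$, and one of the two potential outcomes of each subject:

$$\mathcal D_n=\{X_i,W_i,Y_i^{(W_i)}\}_{i=1}^n .$$

The target is the conditional average treatment effect (CATE),

$$T(x)=\mathbb E[\,Y^{(1)}-Y^{(0)}\mid X=x\,].$$

Alaa & van der Schaar (2018) asked how smoothness, sparsity and selection bias limit the estimation of $T$. In their answer, the more complex response surface sets the rate, variable selection adds the usual term, and selection bias leaves the rate unchanged. Their model allows $T$ to be as complex as the response surfaces. Later work showed that a simpler effect can be learned faster, at a rate that does depend on selection bias (Gao & Han, 2020; Kennedy et al., 2024). That work takes the adjustment features as given.

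We study the problem in which the effect may be simple and the relevant features are unknown.

In **Section 3** we find the minimax exponent. It contains a new **confounder selection** term. Whenever this term dominates, a constant effect is as hard to estimate as a heterogeneous one. For a response of smoothness at most one, two irrelevant features do as much damage to the exponent as polynomially many.

In **Section 4** we give estimators that attain the exponent. We also show that the new term needs three things to be unknown at once: the relevant features, the propensity score and the feature density. Revealing any one of them removes it.

### 1.2. Related Work

The closest result is that of Gao & Han (2020). They assume overlap and a baseline of smoothness at most one, and they keep only the closest matched pairs. The exponent $\rho_{\rm adj}$ below is theirs when all features are relevant. Kennedy et al. (2024) obtain pointwise rates with a Hölder propensity score. Liu & Neykov (2026) study global losses, and Hou & Li (2026) study the role of design smoothness. Kim (2026) attains the randomized-trial rate without a propensity model when the responses lie in a reproducing kernel Hilbert space.

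Selection of controls is well developed for sparse linear models (Belloni et al., 2014). For a constant effect and a general outcome learner, Gu et al. (2026) obtain an error of $n^{-1/2}$ plus the approximation error plus the squared stochastic error. In the notation of Section 2, a sparse Hölder sieve turns this into the squared-error exponent $1\wedge 2\beta/(\beta+k)$. Our exponent is larger whenever this is below one. We know of no earlier result in which choosing among finitely many adjustment sets of equal complexity changes the minimax exponent.

Our estimators adapt existing ideas:

- minimax balancing (Athey et al., 2018; Kallus, 2020; Hirshberg & Wager, 2021) and residual-based losses (Nie & Wager, 2021);
- close-pair variance estimators and second-order U-statistics (Robins et al., 2008; Shen et al., 2020);
- feature selection by residual variance (Devroye et al., 2018).

The main contribution is the lower bound. It builds on mixtures over small cells (Robins et al., 2009) and Gaussian moment matching (Wang et al., 2008). Aronow & Lopatto (2026) randomize the design density together with the regression function in a lower bound for variance estimation. The algebraic ingredient is a rooted version of the classical independence of homomorphism densities (Erdős et al., 1979; Lovász, 2012), which we prove in the form we need.

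## 2. Estimating CATE with Unknown Confounders: Problem Setup

### 2.1. Potential Outcomes & Propensity Score

Subjects are independent and identically distributed, with $X\in[0,1]^d$ and

$$Y^{(w)}=f_0(X)+w\,T(X)+\varepsilon,\qquad w\in\{0,1\}. \tag{1}$$

The noise $\varepsilon\sim\mathcal N(0,1)$ is independent of $(X,W)$, so unconfoundedness holds. We write $Y=Y^{(W)}$.

The Hölder ball $H^\beta$ consists of the functions whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by one, and whose top-order derivatives have increments at most $\|x-x'\|_\infty^{\beta-\lceil\beta\rceil+1}$. Fix $A>1$ and $0<\eta<1/2$. We assume the following.

- **Baseline.** $f_0\in H^\beta$ depends on at most $k$ features, where $1\le k\le d$. Call this class $\mathcal F$.
- **Effect.** $T\in H^\gamma$ depends on at most $s$ features, where $\gamma\ge\beta$ and $0\le s\le k$. The case $s=0$ is a constant effect.
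- **Overlap.** The propensity score $p(x)=\mathbb P(W=1\mid X=x)$ takes values in $[\eta,1-\eta]$.
- **Design.** The law $Q$ of $X$ has a density with values in $[1/A,A]$.

The two sets of relevant features, the propensity score and the density are all unknown. No smoothness is imposed on the last two.

### 2.2. Towards Principled Confounder Selection

We measure accuracy by the precision in estimating heterogeneous effects (PEHE). Its minimax value is

$$R_n=\inf_{\hat T}\ \sup_{f_0,T,p,Q}\ \mathbb E\,\|\hat T-T\|_Q^2,$$

where $\|\cdot\|_Q$ is the $L^2(Q)$ norm. We ask two questions.

- **[Q1]:** How much accuracy is lost by not knowing the relevant features?
- **[Q2]:** How should an algorithm handle competing adjustment sets?

## 3. Fundamental Limits of Confounder Selection

We write $\wedge$ and $\vee$ for minimum and maximum. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$.

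### 3.1. Optimal Minimax Rates

Define three exponents:

$$\underbrace{\nu=\frac{2\gamma}{2\gamma+s}}_{\textbf{Randomized trial}},\qquad
\underbrace{\rho_{\rm adj}=\frac{4\beta\nu}{2\beta+k\nu}}_{\textbf{Adjustment}},\qquad
\underbrace{\rho_{\rm sel}=\frac{4\beta}{2k\wedge(k+4\beta)\wedge(d+2\beta)}}_{\textbf{Confounder selection}} .$$

**Theorem 1.** *Fix the parameters of Section 2.1, and let*

$$\boxed{\ \rho=\nu\wedge\rho_{\rm adj}\wedge\rho_{\rm sel}.\ }$$

*(a) For every $\delta>0$, we have $R_n\gtrsim n^{-\rho-\delta}$. If $k>4\beta$, this holds with $\delta=0$.*

*(b) Suppose that one of the following holds:*

- *$\beta\le1$;*
- *$k\le4\beta$ and $d\ge2k-2\beta$;*
- *$2\beta/k\ge\nu$.*

*Then $R_n\lesssim n^{-\rho}$ if $s\ge1$, and $R_n\lesssim n^{-\rho}\log^2n$ if $s=0$. In particular, $R_n=n^{-\rho+o(1)}$.* □

All proofs are in Section 6. The following remarks answer **[Q1]** for $\beta\le1$.

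▷ **Remark 1 (Variable selection)**

With known relevant features the exponent is $\nu\wedge\rho_{\rm adj}$ (Theorem 3). For $d\ge k+2$, the exponent in Theorem 1 is strictly smaller exactly when

$$\nu>\tfrac12\vee\tfrac{2\beta}{k}. \tag{2}$$

For a constant effect, (2) is the condition $\beta<k/2$, which is the whole range of exponents below the parametric one. In that case even $d=k+1$ lowers the exponent.

Beyond $d=k+2$ the exponent stops changing. It remains the same for growing $d$ with $\log d=n^{o(1)}$. The lower bound uses at most $2k$ coordinates, and the bounds in Theorem 2 depend on $d$ only through $\log d$.

▷ **Remark 2 (Smoothness & sparsity of the effect)**

When $\gamma=\beta$ and $s=k$, Theorem 1 returns the exponent $2\beta/(2\beta+k)$ of Alaa & van der Schaar (2018). A simpler effect improves the exponent until (2) holds. From then on, $\rho=\rho_{\rm sel}$ depends on neither $\gamma$ nor $s$. The lower bound for this term uses only constant effects.

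▷ **Remark 3 (Selection bias)**

Theorem 1 holds for every $A>1$ and every $\eta<1/2$. Any fixed allowance for departures from a randomized trial with uniform features therefore produces the full loss in the exponent. When $\rho<\nu$, the ratio between the observational risk and the trial risk *grows* with the sample size.

### 3.2. Two Explanations of One Dataset

We describe the idea of the lower bound informally. Take two candidate feature sets $S_1$ and $S_2$. Group the subjects who nearly agree on $S_1$, and separately those who nearly agree on $S_2$. Make each group a node, and make each subject an edge joining its two groups.

At resolutions finer than $n^{-1/k}$, almost every component of this graph is a tree. On a tree, any edge values are differences of node values. We can therefore number the nodes so that every subject satisfies

$$\Phi(\text{its }S_1\text{-group})=\Phi(\text{its }S_2\text{-group})+W_i. \tag{3}$$

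The left side is a baseline on $S_1$ with no treatment effect. The right side is a baseline on $S_2$ with a unit effect.

This is not yet a lower bound, because $\Phi$ depends on the sample, whereas $f_0$ must be fixed before sampling. We close the gap by attaching hidden labels to a grid and letting the law of $(X,W)$ depend slightly on them. The labels near a subject then carry a trace of its whole component. Lemma 1 shows that one fixed function of the labels can have *any prescribed* posterior mean on every small component, including the values in (3).

Three kinds of evidence can still separate the two explanations: large components, second moments of matched outcomes, and cycles. They give the three entries $2k$, $k+4\beta$ and $d+2\beta$ in $\rho_{\rm sel}$.

## 4. CATE Estimation using Balancing and Matched Pairs

Each entry of $\rho_{\rm sel}$ corresponds to an estimator. Let $\mathcal G_N$ be a minimal sup-norm net of the effect class, with radius $N^{-\nu/2}$ and centers in the class. The entropy bound for Hölder balls (van der Vaart & Wellner, 1996, Theorem 2.7.1) gives

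$$\log(2|\mathcal G_N|)\lesssim N^{1-\nu}+\log(2dN),\qquad N\geq 1. \tag{4}$$

We write $\mathbb P_n$ for the sample average and $\|t\|_n^2=\mathbb P_nt^2$.

### 4.1. Balancing All Candidate Sets

The first estimator selects no adjustment set. Choose $\hat p\in[\eta,1-\eta]^n$ to minimize

$$B(\pi)=\max_{t}\ \sup_{f\in\mathcal F}\ \frac{|\mathbb P_n[(W-\pi)\,t(X)f(X)]|}{\|t\|_n},$$

where $t$ ranges over differences of elements of $\mathcal G_n$ with $\|t\|_n>0$. Then set

$$\hat T_{\rm bal}\in\arg\min_{g\in\mathcal G_n}\ \mathbb P_n\big[W(1-\hat p)\,g(X)^2-2(W-\hat p)\,Yg(X)\big].$$

### 4.2. Selecting by Matched-Pair Residuals

The second estimator has three inputs:

- a family $\mathcal S$ of feature sets of equal size;
- a finite class $\mathcal G$ of functions bounded by one;
- a side length $h$, with $1/h$ an integer and $K=h^{-|S|}\ge n$ for $S\in\mathcal S$.

Draw $n'\sim\text{Poisson}(n/2)$ and use the first $n'$ records. For each $S\in\mathcal S$, cut $[0,1]^S$ into $K$ cubes of side $h$. Two records form an *$S$-pair* if they are the only two in their cube. Minimize, jointly over $S\in\mathcal S$ and $g\in\mathcal G$, the average over $S$-pairs $(i,j)$ of

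$$\big(Y_i-W_ig(X_i)-Y_j+W_jg(X_j)\big)^2 .$$

Let $\hat T_{\rm pair}$ be the minimizing $g$. If $n'>n$, or if some $S$ has no pair, return any element of $\mathcal G$.

**Theorem 2.** *The following hold with constants that do not depend on $d$.*

*(a) For every $\beta>0$, and without any condition on $Q$,*

$$\mathbb E\|\hat T_{\rm bal}-T\|_Q^2\lesssim n^{-\nu}+n^{-2\beta/k}+\frac{\log d+\log^2n}{n}.$$

*(b) Let $\beta\le1$, and suppose that some $S\in\mathcal S$ contains the relevant features of $f_0$. With $N=n^2/K$,*

$$\mathbb E\|\hat T_{\rm pair}-T\|_Q^2\lesssim\min_{g\in\mathcal G}\|g-T\|_Q^2+h^{2\beta}+\frac{\log(2|\mathcal G|)}{N}+\sqrt{\frac{\log|\mathcal S|}{N}} .\qquad\square$$

There are about $N$ pairs for each set. Choosing between two *effects* costs $1/N$, because both are scored on the same pairs. Choosing between two *adjustment sets* costs $1/\sqrt N$, because they are scored on different pairs. Theorem 1 shows that no other method avoids the resulting loss when $k>4\beta$ and $d\ge k+2$.

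The third estimator applies Theorem 2(b) twice. On half of the data it fits one effect for each set of $k$ features. On the other half it chooses among these fits, using pairs matched on all $d$ features.

### 4.3. Side Information

If $p$ is known, regressing the inverse-propensity-weighted outcome on $X$ attains the trial exponent $\nu$. Either of the other two unknowns is also enough, once revealed, to remove $\rho_{\rm sel}$.

**Theorem 3.** *Let $\beta\le1$ and fix $d$. If the relevant features of $f_0$ are known, the minimax PEHE is $n^{-(\nu\wedge\rho_{\rm adj})+o(1)}$. If they are unknown but $Q$ is known, the same rate is attainable.* □

## 5. Examples and Conclusions

Table 1 evaluates the exponents for a Lipschitz baseline and a constant effect. A randomized trial has exponent one in every row.

| $k$ | Fitting the two surfaces | Optimal, $d\ge k+2$ | Optimal, $d=k+1$ | Optimal, features known |
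|---|---|---|---|---|
| 3 | 2/5 | **2/3** | 2/3 | 4/5 |
| 4 | 1/3 | **1/2** | 4/7 | 2/3 |
| 8 | 1/5 | **1/3** | 4/11 | 2/5 |

*Table 1.* PEHE exponents for $\beta=1$ and $s=0$. Larger is better.

For $\beta\le1$ and $d\ge k+2$, the results give a concrete answer to **[Q2]**. If $2\beta/k\ge\nu\wedge\frac12$, balance all candidate sets at once. Otherwise, keep only very close pairs, and choose the set whose pairs have the smallest residual variance.

Several questions remain open. For $\beta>1$ outside the cases in Theorem 1(b), our upper and lower bounds need not match. For $k\le4\beta$, the lower bound leaves a factor $n^{o(1)}$. Selection by matched pairs uses the constant noise variance in (1). Smoothness of the density or of the propensity score could improve the rates. Finally, the estimators search over nets, and we make no claim about computational efficiency.

## References

Alaa, A. M. and van der Schaar, M. Limits of estimating heterogeneous treatment effects: Guidelines for practical algorithm design. *ICML*, 2018.

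Aronow, P. M. and Lopatto, P. On rates attainable under random design: A negative answer to a problem of Robins. Preprint, 2026.

Athey, S., Imbens, G., and Wager, S. Approximate residual balancing. *J. R. Stat. Soc. B*, 2018.

Belloni, A., Chernozhukov, V., and Hansen, C. Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.*, 2014.

Devroye, L., Györfi, L., Lugosi, G., and Walk, H. A nearest neighbor estimate of the residual variance. *Electron. J. Stat.*, 2018.

Erdős, P., Lovász, L., and Spencer, J. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, 1979.

Gao, Z. and Han, Y. Minimax optimal nonparametric estimation of heterogeneous treatment effects. *NeurIPS*, 2020.

Gu, Y., Yin, Q., Cai, T., and Fan, J. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

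Hirshberg, D. and Wager, S. Augmented minimax linear estimation. *Ann. Statist.*, 2021.

Hou, Y. and Li, Z. Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623, 2026.

Kallus, N. Generalized optimal matching methods for causal inference. *JMLR*, 2020.

Kennedy, E., Balakrishnan, S., Robins, J., and Wasserman, L. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 2024.

Kim, S.-J. Structure-adaptive estimation of heterogeneous treatment effects with kernel methods. arXiv:2602.18958, 2026.

Liu, S. and Neykov, M. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.

Lovász, L. *Large Networks and Graph Limits*. AMS, 2012.

Nie, X. and Wager, S. Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 2021.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 2008.

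Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.

Shen, Y., Gao, C., Witten, D., and Han, F. Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 2020.

Stone, C. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.

van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.

Wang, L., Brown, L., Cai, T. T., and Levine, M. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 2008.

Yang, Y. and Tokdar, S. Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.*, 2015.

## 6. Supplementary Material

### 6.1. Proof of Theorem 1

We first prove two lemmas. We then construct one prior and use it for both $\rho_{\rm sel}$ and $\rho_{\rm adj}$.

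Let $\mathcal P=\{1,2\}\times\{0,1\}^k$ be a set of *ports*. The first entry of a port is its *side*. A *pattern* consists of finitely many vertices, each on side 1 or 2, and a nonempty finite multiset of *records*. A record $e$ has a mark $w_e\in\{0,1\}$ and an injective, side-preserving map from $\mathcal P$ to the vertices. We require that every vertex belongs to a record and that the resulting hypergraph is connected. A *rooted pattern* has one distinguished vertex. Isomorphisms preserve marks, ports and the root.

Given a finite label set $\mathcal U$ and positive tables $q_0,q_1:\mathcal U^{\mathcal P}\to\mathbb R$, the *Gibbs law* of a pattern is the law on labelings $u$ of its vertices that is proportional to $\prod_eq_{w_e}(u_e)$. Here $u_e$ lists the labels at the ports of $e$.

**Lemma 1.** *Fix $m\ge1$ and $\theta\in(0,1)$. Assign a real number $\Phi(C,o)$ to each isomorphism class of rooted patterns $(C,o)$ with at most $m$ records. There exist a finite set $\mathcal U$, tables with entries in $(1-\theta,1+\theta)$, and a function $\phi:\mathcal U\to\mathbb R$ such that, for each of these patterns,*

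$$\mathbb E_{\rm Gibbs}[\phi(u_o)]=\Phi(C,o).$$

**Proof.** List the classes as $(C_i,o_i)$, $i=1,\dots,D$. For arbitrary real tables $q$, define

$$P_i(z;q)=\sum_{u:\ u_{o_i}=z}\ \prod_{e\in C_i}q_{w_e}(u_e).$$

First use the labels $\{1,\dots,R\}$, where $R$ is at least the number of vertices of every $C_i$. We claim that the polynomials $q\mapsto P_i(1;q)$ are linearly independent.

Consider a nontrivial linear combination. Among the patterns with a nonzero coefficient, take $C_i$ with the most vertices. Label it injectively, giving its root the label 1. The resulting monomial specifies the multiset of marked, labeled records.

Suppose this monomial also occurs in $P_{i'}(1;q)$, where $C_{i'}$ has a nonzero coefficient. Then some labeling of $C_{i'}$ produces the same multiset, and so uses all the labels of $C_i$. By maximality that labeling is injective. It therefore defines a rooted isomorphism, and $i'=i$. The monomial cannot cancel, which proves the claim.

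It follows that there are tables $q^1,\dots,q^D$ for which the matrix $(P_i(1;q^l))_{i,l}$ is invertible. Now take $\mathcal U=\{1,\dots,D\}\times\{1,\dots,R\}$. Let $q$ equal $q^l$ when all its arguments have first coordinate $l$, and zero otherwise. Since patterns are connected, $P_i((l,1);q)=P_i(1;q^l)$. Thus

$$q\longmapsto\det\big(P_i((l,1);q)\big)_{i,l}$$

is a nonzero polynomial in the tables on $\mathcal U$. It cannot vanish on an open set, so it is nonzero at some $q$ with entries in $(1-\theta,1+\theta)$.

For this $q$, the vectors $P_i(\cdot\,;q)$ are linearly independent. We can therefore solve

$$\sum_z\phi(z)P_i(z;q)=\Phi(C_i,o_i)\sum_zP_i(z;q),\qquad i=1,\dots,D,$$

for $\phi$. These equations are the assertion. □

**Lemma 2.** *Suppose that two laws on $\{\xi\in\mathbb R^r:|\xi|\le\epsilon\}$, with $\epsilon\le1$, have the same moments through order $l\ge0$. Then their convolutions with $\mathcal N(0,I_r)$ have squared Hellinger distance at most $C_{r,l}\,\epsilon^{2l+2}$.*

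**Proof.** Relative to $\mathcal N(0,I_r)$, each convolution has density $\mathbb E\exp(\langle\xi,y\rangle-|\xi|^2/2)$, which is at least $e^{-|y|-1/2}$. By Taylor's theorem in $\xi$, the two densities differ by at most $C\epsilon^{l+1}(1+|y|)^{l+1}e^{|y|}$. Integration bounds the $\chi^2$ divergence, and hence the squared Hellinger distance. □

**Step 1: Geometry.** Put $j=k\wedge(d-k)$. Choose sets $S_1,S_2$ of $k$ features that share exactly $k-j$ features. Let $1/h$ be an integer such that

$$nh^k\le n^{-\delta_0} \tag{5}$$

for some fixed $\delta_0>0$. Fix an integer $m\ge2$ with $m>1/\delta_0$ and $m>k/(2\beta)$.

For $a\in\{1,2\}$, let $V_a$ be a separate copy of the grid of spacing $h$ in $[0,1]^{S_a}$. Take a smooth $\chi\ge0$, supported in $(-1,1)$, whose integer translates sum to one. For $v\in V_a$, put

$$B_v(x)=\prod_{i\in S_a}\chi\Big(\frac{x_i-v_i}{h}\Big),\qquad \tilde B_v=\frac{B_v}{\big(\sum_{v'\in V_a}B_{v'}^2\big)^{1/2}} .$$

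Then $\sum_{V_a}B_v=\sum_{V_a}\tilde B_v^2=1$. At a point $x$, only the $2^k$ corners of the cube containing $x_{S_a}$ contribute. Let $v^a(x)$ be a corner with the largest value of $\tilde B_v(x)$. That value is at least $2^{-k/2}$.

An observation $(x,w)$ defines a record with mark $w$, whose ports are its corners in the two grids. The *design* $(X_i,W_i)_{i\le n}$ thus splits into connected components, each of which is a pattern.

In a pattern, join two vertices of side $a$ whenever they belong to a common record. Call the resulting connected classes *$a$-clusters*. Each record meets one 1-cluster and one 2-cluster. The records are therefore the edges of a connected bipartite multigraph on the clusters. Call the pattern *acyclic* if this multigraph is a tree.

On an acyclic pattern there is a unique function $\Phi$ on clusters that sums to zero over the 2-clusters and satisfies

$$\Phi(\text{1-cluster of }e)-\Phi(\text{2-cluster of }e)=w_e\quad\text{for every record }e. \tag{6}$$

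Let $\Phi(C,o)$ be its value on the cluster of $o$. For cyclic patterns, put $\Phi(C,o)=0$. This assignment is invariant under isomorphism. A single record has $\Phi=w$ on side 1 and $\Phi=0$ on side 2.

Apply Lemma 1 to obtain $\mathcal U$, $q$ and $\phi$, with a small $\theta$ that depends only on $A$ and $\eta$. None of these objects depends on $n$ or $h$.

**Step 2: A second layer of labels.** The labels of Lemma 1 control means. We add a second layer to control the higher moments of isolated records.

Let $\mu$ be the Gauss–Hermite law with $m+1$ atoms, whose first $m$ moments are those of $\mathcal N(0,1)$. A Vandermonde matrix is invertible, so for each $l=2,\dots,m$ there is a signed measure $\sigma_l$ on these atoms with

$$\int z^i\,d\sigma_l=\mathbf 1\{i=l\},\qquad 0\le i\le m.$$

For a small $c_0>0$, each $\mu_{(l,\pm)}=\mu\pm c_0\sigma_l$ is a probability law **with mean zero**.

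Give each vertex $v$ a label $u_v\in\mathcal U$, a label $\ell_v\in\{2,\dots,m\}\times\{\pm\}$, and a coefficient $\zeta_v$. Given the labels, the coefficients are independent, with $\zeta_v\sim\mu_{\ell_v}$. For a constant $\Gamma$, define

$$F_a(x)=\sum_{v\in V_a}B_v(x)\,\phi(u_v)+\Gamma\sum_{v\in V_a}\tilde B_v(x)\,\zeta_v. \tag{7}$$

If $\ell_v$ is uniform, then $\zeta_v\sim\mu$. If the uniform law is reweighted by $g(l,\pm)=1\pm y_l$, then $\zeta_v$ has law $\mu+\frac{c_0}{m-1}\sum_ly_l\sigma_l$. Weights with $|y_l|<\theta$ therefore realize every vector of moments of orders $2,\dots,m$ in a neighborhood of the Gaussian one. The same is then true of cumulants.

Let $\kappa_l^a(x,w)$ be the $l$-th cumulant of the first sum in (7), under the Gibbs law of the single record $(x,w)$. For $l\le m$, these cumulants are bounded uniformly in $x$ and $h$. If $\Gamma$ is large enough, we can thus choose weights $g^a_{x,w}$, measurable in $x$ and with values in $(1-\theta,1+\theta)$, under which $\zeta$ has cumulants

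$$\mathbf 1\{l=2\}-\frac{\kappa^a_l(x,w)}{\big(\Gamma\tilde B_{v^a(x)}(x)\big)^l},\qquad l=2,\dots,m. \tag{8}$$

Fix such a $\Gamma$. For every realization, $F_a$ depends only on $x_{S_a}$, and its derivatives of order $i\ge0$ are $O(h^{-i})$.

**Step 3: The prior.** Given the labels, let $(X,W)$ have density $\lambda/Z$, where

$$\lambda(x,w)=q_w(u_x)\ g^1_{x,w}(\ell_{v^1(x)})\ g^2_{x,w}(\ell_{v^2(x)}),\qquad Z=\sum_w\int\lambda(x,w)\,dx .$$

Here $u_x$ lists the labels at the corners of $x$. Since $(1-\theta)^3\le\lambda\le(1+\theta)^3$, the overlap and design conditions hold for small $\theta$.

Give the labels the prior **proportional to $Z^n$**. This cancels the normalization of the likelihood. The posterior of the labels given the design is therefore exactly proportional to $\prod_i\lambda(X_i,W_i)$.

This posterior factorizes over components and between the two layers. On each component, the first layer has the Gibbs law. Each $\zeta_v$ keeps mean zero, because it has mean zero given any value of its label. Conditionally on the design, we obtain three properties.

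- **(P1)** The vectors $(F_1(X_i),F_2(X_i))_{i\in C}$ are independent across components $C$.
- **(P2)** On an acyclic component with at most $m$ records, $\mathbb EF_1(X_i)=\mathbb EF_2(X_i)+W_i$ for every record $i$.
- **(P3)** For an isolated record, $F_1(X_i)-W_i$ and $F_2(X_i)$ both have the first $m$ moments of $\mathcal N(0,\Gamma^2)$.

For (P2), all side-$a$ corners of $X_i$ lie in one cluster, and their weights $B_v(X_i)$ sum to one. Lemma 1 and (6) then give the identity.

For (P3), both means are zero by the values of $\Phi$ on a single record. Cumulants of independent summands add. By (8), the coefficient at $v^a(X_i)$ cancels the cumulants of orders $2,\dots,m$ of the first sum in (7). What remains is the second cumulant $\Gamma^2\sum_v\tilde B_v^2=\Gamma^2$.

**Step 4: Counting components.** Given the labels, the $X_i$ are independent with density at most $A$. The following bounds hold for every labeling, and hence under the prior.

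Two records that share a vertex are within $2h$ of each other in all coordinates of $S_1$ or of $S_2$. Summing over spanning trees on $m+1$ records and using (5),

$$\mathbb P(\text{some component has more than }m\text{ records})\lesssim n(nh^k)^m\to0. \tag{9}$$

Likewise, for any measurable $E\subset[0,1]^d$,

$$\mathbb E\,\#\{\text{non-isolated records with }X_i\in E\}\lesssim n^2h^k\,\mathrm{vol}(E). \tag{10}$$

Now consider a cyclic component with $r\le m$ records, having $c_a$ clusters on side $a$. Then $r\ge2$ and $c_1+c_2\le r$. All its records are within $2rh$ of each other in the $k-j$ shared coordinates. Records in the same $a$-cluster are also within $2rh$ in the $j$ coordinates that belong to $S_a$ alone. For given records and given partitions into clusters, this has probability at most a constant times

$$h^{(k-j)(r-1)+j(r-c_1)+j(r-c_2)}\le h^{k(r-1)+j}.$$

Summing over records and partitions, and using $nh^k\le1$,

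$$\mathbb E\,\#\{\text{cyclic components with at most }m\text{ records}\}\lesssim n^2h^{k+j}. \tag{11}$$

**Step 5: The confounder selection term.** Put $\epsilon=ch^\beta$, and compare two priors:

$$\text{(I)}\quad f_0=\epsilon F_1,\ \ T\equiv0;\qquad\qquad\text{(II)}\quad f_0=\epsilon F_2,\ \ T\equiv\epsilon .$$

For small $c$, both are supported in the model. They give the design the same law.

Condition on a design with no component of more than $m$ records. By (P1), the outcomes are independent across components. Lemma 2 bounds the squared Hellinger distance between (I) and (II) on a component by a constant times:

- $\epsilon^{2m+2}$ for an isolated record, by (P3);
- $\epsilon^4$ for any other acyclic component, by (P2);
- $\epsilon^2$ for a cyclic component.

Squared Hellinger distance is subadditive over products. By (9)–(11) and Jensen's inequality, the total variation distance between the two laws of $\mathcal D_n$ is at most

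$$o(1)+C\big(n\epsilon^{2m+2}+c^4n^2h^{k+4\beta}+c^2n^2h^{k+j+2\beta}\big)^{1/2}, \tag{12}$$

where $C$ does not depend on $c$. Take

$$1/h=\Big\lceil n^{(1+\delta_0)/k}\vee n^{2/(k+4\beta)}\vee n^{2/(d+2\beta)}\Big\rceil .$$

The first term in parentheses tends to zero by the choice of $m$. The second is at most $c^4$. The third is at most $c^2$: either $k+j=d$, or $j=k$ and (5) applies.

For small $c$ and large $n$, the bound (12) is thus at most $1/2$. The loss is at least $A^{-1}$ times the squared Lebesgue $L^2$ error. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2), applied to the two mixtures, gives $R_n\gtrsim h^{2\beta}$.

Since $\delta_0$ is arbitrary, $R_n\gtrsim n^{-\rho_{\rm sel}-\delta}$ for every $\delta>0$. If $k>4\beta$, choose $\delta_0$ with $(1+\delta_0)/k<2/(k+4\beta)$. Then $R_n\gtrsim n^{-\rho_{\rm sel}}$.

**Step 6: The other two terms.** The submodel with $f_0=0$, $p=1/2$ and uniform $Q$ is ordinary regression. It gives $R_n\gtrsim n^{-\nu}$, by Stone (1982) for $s\ge1$ and by the two-point bound for $s=0$.

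If $2\beta/k\ge\nu$, then $\rho_{\rm adj}\ge\nu$ and nothing more is needed. Otherwise, use the prior of Steps 1–4 with $1/h=\lceil n^{2/(k+2\beta/\nu)}\rceil$. This satisfies (5) for some $\delta_0>0$.

Cut $s$ coordinates of $S_1$ into $M\asymp h^{-\beta s/\gamma}$ cubes, whose side is of order $h^{\beta/\gamma}\ge h$. Let $\psi_1,\dots,\psi_M$ be rescaled copies of one smooth bump, supported in these cubes. If $s=0$, take $M=1$ and $\psi_1\equiv1$. For $\omega\in\{\pm1\}^M$ and $\epsilon=ch^\beta$, set

$$T_\omega=\epsilon\sum_l\omega_l\psi_l,\qquad f_0=-T_\omega F_1 .$$

For small $c$, we have $T_\omega\in H^\gamma$ and $f_0\in H^\beta$, and both depend only on $x_{S_1}$. The regression function is $T_\omega(X)(W-F_1(X))$.

Flip one sign $\omega_l$. Only components with a record in cube $l$ are affected. By (P3), an isolated record keeps its first $m$ moments, since the odd ones vanish. Lemma 2, (9) and (10) bound the total variation distance by

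$$o(1)+C\big(n\epsilon^{2m+2}+\epsilon^2n^2h^k/M\big)^{1/2}\le o(1)+C'c,$$

where we used $2\beta+\beta s/\gamma=2\beta/\nu$. Each flip changes the effect by a squared $L^2$ distance of order $\epsilon^2/M$, on disjoint cubes. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives

$$R_n\gtrsim\epsilon^2\asymp n^{-\rho_{\rm adj}}.$$

This proves part (a). Both bounds in this step remain valid when the relevant features are known.

**Step 7: Part (b).** We use Theorem 2, which is proved independently below. Logarithms affect the rates only when $s=0$, and then by a factor of at most $\log^2n$.

Balancing attains the exponent $\nu\wedge(2\beta/k)$. This equals $\rho$ if $2\beta/k\ge\nu$. Otherwise $2\beta/k<\rho_{\rm adj}<\nu$, and balancing is still optimal whenever $\rho_{\rm sel}=2\beta/k$. This covers the second and third cases of part (b).

It remains to treat $\beta\le1$, $2\beta/k<\nu$ and $\rho_{\rm sel}>2\beta/k$.

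*Case $\rho_{\rm sel}=4\beta/(k+4\beta)$.* Put $\nu'=\nu\wedge\frac12$, so that $2\beta/k<\nu'$. Apply Theorem 2(b) with all sets of size $k$, with $\mathcal G=\mathcal G_N$, and with $K\asymp n^{2k\nu'/(2\beta+k\nu')}\ge n$. By (4), the risk is at most a constant times $K^{-2\beta/k}+N^{-\nu'}$. Its exponent is

$$\frac{4\beta\nu'}{2\beta+k\nu'}=\rho_{\rm adj}\wedge\rho_{\rm sel}.$$

*Case $\rho_{\rm sel}=4\beta/(d+2\beta)$.* On half of the data, compute $\hat T_S$ for each set $S$ of size $k$, using $\mathcal S=\{S\}$, $\mathcal G=\mathcal G_N$ and $K\asymp n^{2k\nu/(2\beta+k\nu)}$. If $S$ contains the relevant features of $f_0$, then

$$\mathbb E\|\hat T_S-T\|_Q^2\lesssim n^{-\rho_{\rm adj}}, \tag{13}$$

with an extra logarithm if $s=0$. On the other half, apply Theorem 2(b) with $\mathcal G=\{\hat T_S\}_S$, the single set $\{1,\dots,d\}$, and $h\asymp n^{-2/(d+2\beta)}$. Here $K\ge n$ because $d\ge k>2\beta$. The additional risk is of order $n^{-4\beta/(d+2\beta)}$. □

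### 6.2. Proof of Theorem 2

**Part (a).** Let $g^*\in\mathcal G_n$ satisfy $\|g^*-T\|_\infty\le n^{-\nu/2}$. Put $\hat t=\hat T_{\rm bal}-g^*$ and $\Lambda=\log(2|\mathcal G_n|)$.

We have $(W-\hat p)W=W(1-\hat p)\ge\eta W$. Comparing the criterion at $\hat T_{\rm bal}$ and at $g^*$ gives

$$\begin{aligned}\eta\,\mathbb P_n[W\hat t^{\,2}]&\le2\,\mathbb P_n\big[(W-\hat p)\{f_0+W(T-g^*)+\varepsilon\}\,\hat t\,\big]\\&\le2\|\hat t\|_n\big(B(p)+n^{-\nu/2}+\Xi\big),\end{aligned} \tag{14}$$

where $\Xi=\max_t|\mathbb P_n[(W-\hat p)\varepsilon t]|/\|t\|_n$. We used $B(\hat p)\le B(p)$, which holds because the vector $(p(X_i))_i$ is feasible.

The vector $\hat p$ depends only on the design. Given the design, $\Xi$ is therefore the largest absolute value of at most $|\mathcal G_n|^2$ centered Gaussians, each with variance at most $1/n$. Hence $\mathbb E\Xi^2\lesssim\Lambda/n$.

By multiplicative Chernoff bounds and a union bound, there is a variable $V\ge0$ with $\mathbb EV\lesssim\Lambda/n$ such that every difference $t$ of net points satisfies

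$$\mathbb P_n[Wt^2]\ge\tfrac\eta2\|t\|_Q^2-V,\qquad\|t\|_n^2\le2\|t\|_Q^2+V.$$

With (14), this yields

$$\|\hat t\|_Q^2\lesssim V+B(p)^2+n^{-\nu}+\Xi^2.$$

To bound $B(p)$, condition on the features and fix $t$. Put $G_t(f)=\mathbb P_n[(W-p)tf]/\|t\|_n$. By Hoeffding's lemma, $G_t(f)-G_t(f')$ is sub-Gaussian with variance proxy $\|f-f'\|_\infty^2/n$. By Cauchy–Schwarz, its absolute value is also at most $\|f-f'\|_\infty$.

The sup-norm entropy of $\mathcal F$ at radius $u$ is $O(u^{-k/\beta}+\log d)$. Dudley's bound, truncated at $n^{-\beta/k}$, gives

$$\mathbb E\sup_f|G_t(f)|\lesssim n^{-\beta/k}+\frac1{\sqrt n}\int_{n^{-\beta/k}}^2\sqrt{u^{-k/\beta}+\log d}\ du\lesssim n^{-\beta/k}+\frac{\log n+\sqrt{\log d}}{\sqrt n}.$$

Changing $W_i$ changes this supremum by at most $|t(X_i)|/(n\|t\|_n)$, and the squares of these numbers sum to $1/n$. The bounded differences inequality and a union bound over $t$ give

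$$\mathbb EB(p)^2\lesssim n^{-2\beta/k}+(\log^2n+\log d+\Lambda)/n.$$

The bound (4) finishes the proof.

**Part (b).** Put $L=\log(2|\mathcal S|)$. The loss is at most 4, so we may assume that $N\ge C_0L$ for a large constant $C_0$. The event $n'>n$ has probability at most $e^{-cn}\lesssim1/N$. We may therefore analyze the untruncated Poisson sample, in which the cubes of each partition are independent.

Fix $S$. Let $I_z$ indicate that cube $z$ contains exactly two records. Since $Q(z)\asymp1/K$ and $K\ge n$,

$$\mathbb P(I_z=1)\asymp N\,Q(z). \tag{15}$$

Chernoff's bound shows that the number of $S$-pairs is of order $N$ for every $S\in\mathcal S$, outside an event of probability at most $2|\mathcal S|e^{-cN}\lesssim1/N$.

Given $I_z=1$, the two records $i,j$ are independent draws conditioned to lie in $z$. Their residual difference is $e_z+m_z$, where $e_z\sim\mathcal N(0,2)$ is independent of

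$$m_z=f_0(X_i)-f_0(X_j)+W_it(X_i)-W_jt(X_j),\qquad t=T-g.$$

Note that $|m_z|\le6$. Put $D(S,g)=\sum_z\mathbb E[I_zm_z^2]$.

Given $X_i,X_j,W_j$, the variance of $m_z$ is at least $\eta(1-\eta)t(X_i)^2$. By (15),

$$D(S,g)\gtrsim N\|T-g\|_Q^2\qquad\text{for every }S. \tag{16}$$

If $S^*$ contains the relevant features of $f_0$, then $|f_0(X_i)-f_0(X_j)|\le h^\beta$ within its cubes. Hence

$$D(S^*,g)\lesssim N\big(h^{2\beta}+\|T-g\|_Q^2\big). \tag{17}$$

Write $\sum_zI_z\{(e_z+m_z)^2-2\}=J(S,g)+E(S)$, where

$$J(S,g)=\sum_zI_z(m_z^2+2e_zm_z),\qquad E(S)=\sum_zI_z(e_z^2-2).$$

Integrating over $e_z$ turns $\exp\{\mp(m_z^2+2e_zm_z)/8\}$ into $e^{-m_z^2/16}\le1-cm_z^2$ and $e^{3m_z^2/16}\le1+Cm_z^2$, respectively. By independence of the cubes,

$$\mathbb Ee^{-J/8}\le e^{-cD},\qquad\mathbb Ee^{J/8}\le e^{CD}.$$

A union bound yields a variable $V\ge0$, with $\mathbb EV\lesssim\log(2|\mathcal S||\mathcal G|)$, such that

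$$cD(S,g)-V\le J(S,g)\le CD(S,g)+V\qquad\text{for all }S,g. \tag{18}$$

Also $\mathbb Ee^{aE(S)}\le e^{CNa^2}$ for $|a|\le1/8$. Since $N\ge C_0L$, this gives $\mathbb E\max_S|E(S)|\lesssim\sqrt{NL}$.

The estimator minimizes $J(S,g)+E(S)$ divided by the number of $S$-pairs. Compare the minimizer with $(S^*,g^*)$, where $g^*$ is the element of $\mathcal G$ closest to $T$. When all pair counts are of order $N$, (16)–(18) give

$$N\|\hat T_{\rm pair}-T\|_Q^2\lesssim N\big(h^{2\beta}+\|g^*-T\|_Q^2\big)+V+\max_S|E(S)| .$$

If $|\mathcal S|=1$, the term $E(S)$ cancels in the comparison and can be dropped. Taking expectations proves the claim in both cases. □

### 6.3. Proof of Theorem 3

The lower bound for known features is Step 6 of Section 6.1. If $2\beta/k\ge\nu$, balancing gives both upper bounds. Assume from now on that $2\beta/k<\nu$. For known features, the upper bound is (13).

Suppose instead that $Q$ is known. Compute the candidates $\hat T_S$ of (13) on half of the data, and condition on them. We choose among them using the other half.

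Take $h\asymp n^{-2/(k+2\beta)}$, $K=h^{-k}\ge n$ and $N=n^2/K$. Let $\mathcal V$ be the sum, over all $S$ of size $k$, of the spaces of functions of $x_S$ that are constant on cubes of side $h$. Let $\Pi(x,x')$ be the kernel of the $L^2(Q)$ projection onto $\mathcal V$. Then $\|(I-\Pi)f_0\|_Q\le h^\beta$.

The space $\mathcal V$ is invariant under cyclic shifts of the grid, and these act transitively on the $d$-dimensional cubes. Its Lebesgue projection kernel therefore has constant diagonal $\dim\mathcal V$. It follows that

$$\Pi(x,x)=\sup_{0\ne v\in\mathcal V}\frac{v(x)^2}{\|v\|_Q^2}\le A\dim\mathcal V\lesssim K. \tag{19}$$

Write $r_i(g)=Y_i-W_ig(X_i)$. Select the candidate $\hat g$ that minimizes

$$\mathcal L(g)=\operatorname*{avg}_i\ r_i(g)^2-\operatorname*{avg}_{i\ne j}\ r_i(g)\,\Pi(X_i,X_j)\,r_j(g).$$

With $t=T-g$,

$$\mathbb E\mathcal L(g)=1+\int p(1-p)t^2\,dQ+\|(I-\Pi)(f_0+pt)\|_Q^2 .$$

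Therefore

$$\|t\|_Q^2\lesssim\mathbb E\mathcal L(g)-1\lesssim\|t\|_Q^2+h^{2\beta}. \tag{20}$$

We next bound the variance of $\mathcal L(g)-\mathcal L(T)$. The first average contributes $O(\|t\|_Q^2/n)$. Writing $r_i=r_i(T)$ and $t_i=t(X_i)$, the second is a U-statistic with kernel

$$\Pi(X_i,X_j)\,\{r_iW_jt_j+W_it_ir_j+W_it_iW_jt_j\}.$$

Since $\int\Pi(x,x')^2\,dQ(x')=\Pi(x,x)$, (19) bounds the second moment of this kernel by $O(K\|t\|_Q^2)$. Its conditional mean given record $i$ is

$$(r_i+W_it_i)\,\Pi(pt)(X_i)+W_it_i\,\Pi f_0(X_i).$$

This has second moment $O(\|t\|_Q^2+h^{2\beta})$, because $\Pi$ is a contraction and $\|t\,\Pi f_0\|_Q\le\|t\|_Q+2h^\beta$. Hoeffding's variance formula gives

$$\operatorname{Var}\big(\mathcal L(g)-\mathcal L(T)\big)\lesssim\frac{(\|t\|_Q+h^\beta)^2}{N}.$$

Let $\Xi$ be the largest absolute deviation of $\mathcal L(g)-\mathcal L(T)$ from its mean, divided by $\|T-g\|_Q+h^\beta$, over the candidates. Their number is fixed, so $\mathbb E\Xi^2\lesssim1/N$. If $g^*$ is the best candidate, then (20) gives

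$$\|\hat g-T\|_Q^2\lesssim\|g^*-T\|_Q^2+h^{2\beta}+\Xi\,\big(\|\hat g-T\|_Q+\|g^*-T\|_Q+h^\beta\big).$$

Solving this inequality and taking expectations,

$$\mathbb E\|\hat g-T\|_Q^2\lesssim\mathbb E\|g^*-T\|_Q^2+n^{-4\beta/(k+2\beta)}.$$

Since $\nu\le1$, we have $4\beta/(k+2\beta)\ge\rho_{\rm adj}$. The bound (13) completes the proof. □
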